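# ORACLE-EFFICIENT HAZARD ESTIMATION FOR AN EXTERNAL DIFFUSION MARKER WHEN THE OTHER COVARIATES ARE UNOBSERVED

Claude

*Autonomous unpublished manuscript*

> We show that one component of a nonparametric multiplicative hazard can be estimated as well as if the other components were known, even though the other covariates are never observed. The covariates form an external, uniformly elliptic diffusion with unknown smooth bounded coefficients. The hidden covariates may drive the drift and volatility of the recorded marker, but may not share its noise. The marker is recorded continuously until shortly after failure. If the component has $r$ derivatives and the remaining factor has Hölder smoothness above $r-1$, our estimator is asymptotically equivalent to the oracle kernel estimator, bias included, for any fixed number of hidden covariates. For survival data the oracle rate is unattainable when that smoothness is below $r-1$. Without the record after failure, or without the condition on the noise, the component is not identified. In the additive model we match the least squares oracle.

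*AMS subject classifications.* 62G05, 62N02, 62M05.

*Key words and phrases.* Case-crossover design, diffusion, frailty, kernel, oracle property, proportional hazards, unmeasured confounding.

## 1. Introduction

Consider an individual with covariate process $Z=(Z_1,\dots,Z_d)$ whose hazard at time $t$ is

$$
\alpha(t,Z(t))=c\,h_0(t)\,h_1(Z_1(t))\cdots h_d(Z_d(t)), \tag{1}
$$

and suppose that we want to know $h_1$. If an oracle supplied the other factors, we could estimate $h_1$ by a one-dimensional ratio of occurrence to weighted exposure. Linton, Nielsen and van de Geer (2003), henceforth LNV, proved that marginal integration followed by one backfitting step has the variance of this oracle estimator. They required $r$ derivatives with $(2r+1)/3>d+1$. Smooth backfitting has since removed the restriction on the dimension; see Hiabu, Mammen, Martínez-Miranda and Nielsen (2021), and Bischofberger, Hiabu, Mammen and Nielsen (2023) for additive hazards. The lesson of this work is that we need not know the other components.

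All these methods still need the other *covariates*. In an observational study that is the more serious demand, because the list of measured risk factors is seldom complete. An omitted covariate biases a proportional hazards fit even when it is independent of the marker [Gail, Wieand and Piantadosi (1984)]. If it also steers the marker, it can create an effect where there is none.

We prove that, for a class of time-varying markers, the other covariates are not needed either. Let $Z$ be an external, uniformly elliptic diffusion with unknown smooth bounded coefficients. Suppose that the noise of $Z_1$ is uncorrelated with that of the hidden coordinates, and that $Z_1$ is recorded continuously until shortly after failure. Drifts and volatilities may depend on all coordinates and on a frailty, so the confounding can be strong. We construct an estimator of $h_1$ that uses only short pieces of the path of $Z_1$ around the failures. If $h_1$ has $r$ derivatives and the rest of the hazard has smoothness above $r-1$, this estimator differs from the oracle estimator by $o_P(n^{-r/(2r+1)})$, uniformly on interior intervals (Theorem 2). The number $d$ is arbitrary, though fixed, and need not be known.

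We also show that the threshold $r-1$ cannot be lowered for survival data (Theorem 3). The record after failure and the condition on the noise are each indispensable for identification (Theorem 4). For additive hazards the method matches the least squares oracle. Without separability it estimates an accumulated effect of the marker at the one-dimensional rate (Theorem 1).

Identification rests on an observation of Nelson (1967); see also Haussmann and Pardoux (1986). In the conditional mean of a symmetric second difference of a diffusion, the drift cancels and a logarithmic derivative of the density remains. We find that averaging such differences over the failures at a given marker value yields the logarithmic derivative of the oracle's denominator.

Efficiency is harder. Differences over a window of length $\delta$ contribute a variance of order $1/(n\delta)$. The window must therefore be longer than the oracle's bandwidth, and the bias must be $o(\delta^r)$. A diffusion exchanges two derivatives in space for one in time, so a direct expansion calls for about $2r$ derivatives of the hazard. We manage with just over $r-1$. A commutator argument shares the derivatives among the hazard and the solutions of the forward and backward equations, and the window is made to shrink near the point of estimation.

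Earlier remedies for hidden confounding in hazard models use instruments [Tchetgen Tchetgen et al. (2015)], proxies [Li, Linderman, Shi and Tchetgen Tchetgen (2024)] or time-constant heterogeneity [Abbring and van den Berg (2003)]. For stochastic differential equations, see Pennig, Mogensen and Kilbertus (2026) on instruments and Vicente and Salehkaleybar (2026) on linear systems. Closest in spirit are the self-controlled designs of Maclure (1991) and Farrington (1995), especially the bidirectional case-crossover design [Navidi (1998), Lumley and Levy (2000)], and the use of future exposure as a negative control [Flanders et al. (2011)]. The idea of looking on both sides of the event is theirs. Second differences are used to estimate covariations with an intensity by Stoltenberg, Mykland and Zhang (2022). We know of no earlier result in which a nonparametric hazard component attains the oracle distribution while time-varying confounders go unobserved.

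## 2. The hazard model with hidden covariates

### 2.1. *The covariates and the data.*

Each individual has an unobserved time-constant variable $\xi$ with values in an arbitrary measurable space. Given $\xi$, the covariates solve

$$
dZ(t)=\mu(t,Z(t))\,dt+\sigma(t,Z(t))\,dW(t),\qquad 0\le t\le T+1, \tag{2}
$$

in $\mathbb R^d$. Here $Z(0)$ has density $p_0$, and $W$ is a Brownian motion independent of $(\xi,Z(0))$. Put $a=\sigma\sigma^\top$.

For $n$ i.i.d. individuals we observe a counting process $N$ and an at-risk indicator $Y$ on $[0,T]$. We also observe the paths of $Z_l$, $l\in\mathcal V$, where $1\in\mathcal V\subseteq\{1,\dots,d\}$. The leading case is $\mathcal V=\{1\}$.

### 2.2. *The counting process.*

The covariates are external. That is, $N$ has intensity $\alpha(t,Z(t))Y(t)$ in a filtration whose initial $\sigma$-field contains $\xi$ and the whole path of $Z$, and $Y$ is predictable in this filtration. We suppose that

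$$
E[Y(t)\mid \xi,Z]=G(t)S(t),\qquad S(t)=\exp\Big\{-\int_0^t\kappa(s,Z(s))\,ds\Big\}, \tag{3}
$$

where $0\le G\le1$ is measurable and $\kappa\ge0$.

Survival data with independent delayed entry and right censoring have $\kappa=\alpha$. A further censoring hazard $\alpha_C(t,Z(t))$, which may involve hidden coordinates, gives $\kappa=\alpha+\alpha_C$. Recurrent events have $\kappa=0$ or $\kappa=\alpha_C$.

The functions $\mu,\sigma,p_0,\alpha,\kappa$ and $G$ are unknown. All of them may depend measurably on $\xi$, which we suppress in the notation. Thus $\xi$ can hold frailties, fixed covariates and the origins of further time scales.

### 2.3. *Separable models and estimands.*

Write $z=(z_1,z_{-1})$ and $\partial_1=\partial/\partial z_1$, and let $y$ denote a value of $z_1$. Let $Q$ be a given probability measure on $I=[y_0,y_1]$. The multiplicative and additive models are

$$
\alpha(t,z)=h(z_1)\,U(t,z_{-1}),\qquad \int h\,dQ=1, \tag{4}
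$$

$$
\alpha(t,z)=g(z_1)+U(t,z_{-1}),\qquad \int g\,dQ=0. \tag{5}
$$

The function $U$ may depend on $\xi$ and need not be separable, while $h$ and $g$ do not depend on $\xi$. Model (4) contains (1). In both models $U=\int\alpha\,dQ(z_1)$.

Define the subdensity $p(t,\cdot)$ by $\int f(z)p(t,z)\,dz=E[f(Z(t))S(t)\mid\xi]$. For a function $f(t,z)$ put

$$
\overline f(y)=E\int_0^TG(t)\int f(t,y,z_{-1})\,dz_{-1}\,dt,
$$

where the expectation is over $\xi$. The marginal exposure and occurrence are $e=\overline p$ and $o=\overline{\alpha p}$. Whether or not $\alpha$ is separable, define two contrasts on $I$ by

$$
(\alpha^A)'=\frac{\overline{p\,\partial_1\alpha}}{e},\quad \int\alpha^A\,dQ=0;
\qquad
(\log\alpha^M)'=\frac{\overline{p\,\partial_1\alpha}}{o},\quad \int\alpha^M\,dQ=1. \tag{6}
$$

They accumulate the effect of a small change in the marker with everything else held fixed. They are hazard versions of the accumulated local effects of Apley and Zhu (2020); compare Altonji and Matzkin (2005). Under (4) we have $\alpha^M=h$, and under (5) we have $\alpha^A=g$.

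Let $D^M=o/\alpha^M$ and $D^A=o-\alpha^Ae$. In the corresponding separable model each equals $\overline{Up}$, the exposure weighted by the rest of the hazard. Finally, let

$$
J=\overline{\alpha\,\partial_1p},\qquad \Gamma(y)=\int_{-\infty}^yJ(u)\,du.
$$

Since $\overline{p\,\partial_1\alpha}=o'-J$, we have $(\log D^M)'=J/o$ and $(D^A/e)'=J/e+o\,(1/e)'$. The normalizations in (6) then give

$$
K^M(y)=\int_{y_0}^y\frac{\Gamma'}{o},\qquad D^M=\exp(K^M)\int o\exp(-K^M)\,dQ, \tag{7}
$$

$$
K^A(y)=\int_{y_0}^y\Big\{\frac{\Gamma'}{e}+o\Big(\frac1e\Big)'\Big\},\qquad D^A=e\Big\{K^A+\int\Big(\frac oe-K^A\Big)dQ\Big\}. \tag{8}
$$

The functions $o$ and $e$ can be estimated directly, so everything turns on $\Gamma$.

## 3. Estimation

The matrix $a_{\mathcal V}=(a_{jl})_{j,l\in\mathcal V}$, evaluated along the path, is the derivative of the quadratic covariation of the recorded coordinates. Hence the process

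$$
B(t)=\sum_{l\in\mathcal V}\int_0^t(a_{\mathcal V}^{-1})_{1l}(s,Z(s))\,dZ_l(s)
$$

is observable. When $\mathcal V=\{1\}$ it is $\int dZ_1/a_{11}$.

Fix an even integer $r\ge2$. Let $L$ be infinitely differentiable with compact support in $(0,1)$, with $\int L=1$ and $\int u^jL(u)\,du=0$ for $j=1,\dots,r$. Define the weighted second difference

$$
R(t,\delta)=-\frac1\delta\int_0^1L'(u)\{B(t+\delta u)-2B(t)+B(t-\delta u)\}\,du. \tag{9}
$$

We estimate $\Gamma(y)$ by summing such differences over the failures whose marker is below $y$, using shorter windows for marker values close to $y$. Let $\chi$ be infinitely differentiable and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put

$$
\chi_0=\chi,\qquad \chi_\ell(u)=\chi(2^\ell u)-\chi(2^{\ell-1}u)\quad(\ell\ge1),\qquad \delta_\ell=2^{-\vartheta\ell}\delta,\qquad \vartheta=\frac{2r}{2r+1}.
$$

With $\ell_n=\lceil\frac12\log_2n\rceil$, let

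$$
\widehat\Gamma(y)=\frac1n\sum_{i=1}^n\int_\delta^T\sum_{\ell=0}^{\ell_n}\chi_\ell(y-Z_{1i}(t))\,R_i(t,\delta_\ell)\,dN_i(t). \tag{10}
$$

For a kernel $k$ and $k_b=b^{-1}k(\cdot/b)$, the smoothed occurrence and exposure of Nielsen and Linton (1995) are

$$
\widehat o(y)=\frac1n\sum_{i=1}^n\int_\delta^Tk_b(y-Z_{1i}(t))\,dN_i(t),\qquad
\widehat e(y)=\frac1n\sum_{i=1}^n\int_\delta^Tk_b(y-Z_{1i}(t))Y_i(t)\,dt.
$$

Let $\check o$ and $\check e$ be the same statistics with the pilot bandwidth $b_0=n^{-1/4}$. Substituting $(\widehat\Gamma,\check o,\check e)$ for $(\Gamma,o,e)$ in (7) and (8) defines $\widehat K^M,\widehat D^M,\widehat K^A$ and $\widehat D^A$. Our estimators are

$$
\widehat\alpha^M=\frac{\widehat o}{k_b*\widehat D^M},\qquad
\widehat\alpha^A=\frac{\widehat o-k_b*\widehat D^A}{\widehat e}. \tag{11}
$$

An estimator is set to zero if one of its denominators is not positive. No iteration and no multivariate smoothing are involved. The estimator $\widehat\alpha^M$ uses the recorded paths only within time $\delta$ of an observed failure.

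## 4. Asymptotic properties

We call a function *smooth* if it is bounded and has bounded derivatives of all orders. We write $C^s$ for the Hölder space of order $s$ and $|\cdot|_s$ for its norm. For integer $s$ this means bounded continuous derivatives up to order $s$. All bounds in the following assumptions are uniform in $\xi$.

**(A1)** The coefficients $\mu$ and $\sigma$ are smooth on $\mathbb R\times\mathbb R^d$, and the eigenvalues of $a$ are bounded away from zero. The function $wp_0$ is smooth, where $w(z)=(1+|z|^2)^d$.

**(A2)** We have $a_{jl}=0$ whenever $j\in\mathcal V$ and $l\notin\mathcal V$.

**(A3)** For some $\eta\in(0,1)$, the functions $\alpha$ and $\kappa$ belong to $C^{r-1+\eta}(\mathbb R\times\mathbb R^d)$. The derivatives of $\partial_1\alpha$ and $\partial_1\kappa$ of order at most $r-1$ exist and are bounded and continuous. They are $\eta$-Hölder in $t$, uniformly in $z$.

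**(A4)** The measure $Q$ has a bounded density, and $\inf_Io>0$.

**(A5)** The kernel $k\in C^2(\mathbb R)$ is symmetric, vanishes outside $[-1,1]$, integrates to one and has vanishing moments of orders $1,\dots,r-1$. Moreover, $n^{1/(2r+1)}b\to\gamma\in(0,\infty)$ and $\delta=n^{-1/(2r+1+\eta)}$.

Assumption (A2) excludes shocks that hit a recorded and a hidden covariate at the same instant. It allows feedback in both directions through drifts and volatilities, and it allows dependent initial values. Covariates that do share noise with $Z_1$ must be included in $\mathcal V$.

Under (4) or (5), with $\kappa=\alpha$ or $\kappa=0$, assumption (A3) holds if the component of interest is in $C^r$ and $U$ is in $C^{r-1+\eta}$. If all components are in $C^r$, as in LNV, any $\eta<1$ may be used. No condition links $r$ and $d$.

Our first theorem does not require separability. Put

$$
\mathcal B(f,D)=\frac{\gamma^r\int u^rk(u)\,du}{r!}\cdot\frac{(fD)^{(r)}-fD^{(r)}}{D}.
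$$

**THEOREM 1.** *Let* (A1)–(A5) *hold, and let $y$ be an interior point of $I$. Suppose that $G$ vanishes on a fixed interval $[0,t_0]$ with $t_0>0$. Then*

$$
n^{r/(2r+1)}(\widehat\alpha^M-\alpha^M)(y)\Rightarrow N\Big[\mathcal B(\alpha^M,D^M)(y),\ \frac{\int k^2}{\gamma}\,\frac{\alpha^M(y)^2}{o(y)}\Big], \tag{12}
$$

$$
n^{r/(2r+1)}(\widehat\alpha^A-\alpha^A)(y)\Rightarrow N\Big[\mathcal B(\alpha^A,e)(y),\ \frac{\int k^2}{\gamma}\,\frac{o(y)}{e(y)^2}\Big]. \tag{13}
$$

*The condition on $G$ is not needed for* (12) *under* (4), *or for* (13) *under* (5).

The condition on $G$ says that recording of the marker starts before follow-up does. It serves only to ensure that discarding the period $[0,\delta]$ leaves the estimand unchanged.

## 5. Oracle efficiency

### 5.1. *Oracle estimation.*

Now let an oracle reveal the hidden covariates, the frailties and the function $U$, so that $U_i(t)=U(t,Z_{-1,i}(t))$ is known. In the multiplicative model, the local likelihood estimator [LNV, equation (15)] is

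$$
\widetilde h^o(y)=\frac{\sum_i\int_0^Tk_b(y-Z_{1i}(t))\,dN_i(t)}{\sum_i\int_0^Tk_b(y-Z_{1i}(t))U_i(t)Y_i(t)\,dt}.
$$

Its asymptotic variance is the efficiency standard set by LNV, and it is the variance in (12). In the additive model, the local least squares estimator is

$$
\widetilde g^{\,ls}(y)=\frac{\sum_i\int_0^Tk_b(y-Z_{1i}(t))\{dN_i(t)-U_i(t)Y_i(t)\,dt\}}{\sum_i\int_0^Tk_b(y-Z_{1i}(t))Y_i(t)\,dt}.
$$

### 5.2. *Feasible estimation.*

Let

$$
\rho_n=\delta^{r+\eta/2}=(n\delta)^{-1/2}=n^{-(2r+\eta)/(4r+2+2\eta)}.
$$

This is smaller than $n^{-r/(2r+1)}$ by a power of $n$. The following is our main result.

**THEOREM 2.** *Let* (A1)–(A5) *hold, and let $I'$ be a compact interval in the interior of $I$. For every $\epsilon>0$,*

$$
\sup_{I'}|\widehat\alpha^M-\widetilde h^o|=O_P(n^\epsilon\rho_n)\quad\text{under (4)},\qquad
\sup_{I'}|\widehat\alpha^A-\widetilde g^{\,ls}|=O_P(n^\epsilon\rho_n)\quad\text{under (5)}.
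$$

*In particular, each difference is $o_P(n^{-r/(2r+1)})$.*

In the multiplicative model, then, nothing that the oracle reveals changes the estimator to first order. The feasible estimator has the oracle's bias as well as its variance. The statement is asymptotic and the margin is modest: for $r=2$ and $\eta$ near one, $\rho_n$ is about $n^{-5/12}$, against an oracle error of order $n^{-2/5}$.

For additive hazards we do not claim the local likelihood bound of LNV. That bound is in general smaller than the variance in (13), and it is attained with weights that depend on the hidden covariates.

### 5.3. *Necessity of the conditions.*

Fix $d\ge2$, $\mathcal V=\{1\}$ and an interior point $y$ of $I$. For $s>0$, let $\mathcal P(s)$ be the class of multiplicative models for survival data, with $\kappa=\alpha$, that satisfy (A1), (A2) and (A4) with given bounds and have given bounds on $|h|_r$ and $|U|_s$. The upper bounds are taken sufficiently large and the lower bounds sufficiently small.

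**THEOREM 3.** (a) *If $s>r-1$, and* (A5) *holds with $0<\eta<\min(1,s-r+1)$, then*

$$
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(s)}P\big(|\widehat\alpha^M(y)-h(y)|>x\,n^{-r/(2r+1)}\big)=0.
$$

(b) *For every $s>0$ there is a $c>0$ such that*

$$
\liminf_{n\to\infty}\inf_{\widehat h}\sup_{P\in\mathcal P(s)}P\big(|\widehat h-h(y)|\ge c\,n^{-(s+1)/(2s+3)}\big)>0,
$$

*where the infimum is over all estimators. Hence the oracle rate is unattainable when $s<r-1$.*

The hidden factor may thus be almost one derivative rougher than the component of interest, but not more than one. We do not settle the case $s=r-1$.

The last theorem concerns the two structural requirements.

**THEOREM 4.** *Let $d=2$ and $\mathcal V=\{1\}$, and consider survival data censored only at $T$. There are three models $P_A,P_B,P_C$ satisfying* (A1), (A3) *and* (A4), *with hazard $2+\frac14\cos z_1$ under $P_A$ and hazard $2+\cos z_2$ under $P_B$ and $P_C$, such that:*

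(a) *$P_A$ and $P_B$ satisfy* (A2), *and they give the same law to the data if $Z_1$ is recorded only while the individual is at risk;*

(b) *$P_C$ violates* (A2), *and it gives the same law to the data as $P_A$ even if the whole path of $Z_1$ is recorded.*

These hazards satisfy both (4) and (5). The marker has an effect under $P_A$ and none under $P_B$ or $P_C$. By (a), the method is one for exposures that outlast the event, such as environmental or economic variables. Without further assumptions it cannot be extended to markers that end at death.

## APPENDIX

We write $X_n=\widetilde O_P(x_n)$ if $X_n=O_P(n^\epsilon x_n)$ for every $\epsilon>0$. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and $\|\cdot\|_I$ is the supremum norm on $I$. Constants $C$ and $C_q$ depend on the model only through $d$ and the bounds in (A1)–(A4).

### Preliminary results

In the first two lemmas we fix $\xi$ and work conditionally on it. Let

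$$
\mathcal L=\tfrac12\sum_{j,l}a_{jl}\partial_j\partial_l+\sum_j\mu_j\partial_j,\qquad \langle f_1,f_2\rangle=\int f_1f_2\,dz,
$$

and let $\partial^\beta$ denote a derivative in $z$. Write $Z^{s,z}$ for the solution of (2) started from $z$ at time $s$. For $t\le T$ and $\Psi\in C^{r-1+\eta}(\mathbb R^d)$, put

$$
v(s,z)=E\Big[\Psi(Z^{s,z}(t))\exp\Big\{-\int_s^t\kappa(u,Z^{s,z}(u))\,du\Big\}\Big],\qquad 0\le s\le t.
$$

**LEMMA 1.** (a) *For $|\beta|\le r$, the function $w\,\partial^\beta p$ is continuous, bounded by $C$, and $\eta/2$-Hölder in time with constant $C$.*

(b) *For $|\beta|\le r-1$, the function $\partial^\beta v$ is bounded and $\eta/2$-Hölder in time, in both cases with constant $C|\Psi|_{r-1+\eta}$.*

(c) *If $\kappa$ and $\Psi$ are smooth, then so are $wp$ and $v$, and*

$$
\partial_sp=(\mathcal L^*-\kappa)p,\qquad \partial_sv=-(\mathcal L-\kappa)v. \tag{14}
$$

**PROOF.** We use two standard results.

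First, under (A1) the flow $z\mapsto Z^{s,z}(u)$ is infinitely differentiable, and its derivatives have bounded moments of all orders. The flow and its derivatives are $1/2$-Hölder in $s$ in every $L^q$, uniformly in $z$ [Kunita (1990), Sections 4.5 and 4.6]. Differentiate $v$ under the expectation. The derivatives of $\Psi$ and $\kappa$ up to order $r-1$ are bounded and $\eta$-Hölder, so Hölder's inequality gives (b). The assertions about $v$ in (c) follow in the same way, together with the Feynman–Kac formula.

Second, consider a uniformly parabolic Cauchy problem with coefficients in the parabolic Hölder space $H^{l,l/2}$, where $l>0$ is not an integer, and initial value in $C^{l+2}$. It has a unique solution in $H^{l+2,l/2+1}$, with norm bounded in terms of these data [Ladyženskaja, Solonnikov and Ural'ceva (1968), Theorem IV.5.1]. Rewrite the first equation of (14) as an equation for $wp$. Its coefficients are smooth, apart from the term $-\kappa$. Taking $l=r-2+\eta$ gives a solution with the properties in (a). If $\kappa$ is smooth, we may take $l$ arbitrarily large.

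It remains to identify this solution with the subdensity of Section 2.3. For smooth $\kappa$ and $\Psi$, equation (14) shows that $\langle p(s),v(s)\rangle$ is constant. Hence $\langle p(t),\Psi\rangle=\langle p_0,v(0)\rangle=E[\Psi(Z(t))S(t)]$. For general $\kappa$, mollify and pass to the limit; the solutions $wp$ converge uniformly by the maximum principle. □

By (a), (A3) and dominated convergence, $o,e\in C^r$ and $J\in C^{r-1}$. Consequently $\alpha^M,\alpha^A,D^M,D^A\in C^r(I)$. Also, $e$ and $D^M$ are bounded away from zero on $I$. Taking $\kappa=0$ in (a) shows that $Z_1(t)$ has a bounded density.

The next lemma is the central step.

**LEMMA 2.** *For $t\le T$ and any window $0<\delta\le\min(t,1)$,*

$$
\big|E[\Psi(Z(t))S(t)R(t,\delta)]-\langle\partial_1p(t),\Psi\rangle\big|\le C\,|\Psi|_{r-1+\eta}\,\delta^{r+\eta/2}.
$$

**PROOF.** Mollifying $\kappa$ and $\Psi$ preserves the bounds in (A3) and does not increase $|\Psi|_{r-1+\eta}$. The expectation and the quantity $\langle\partial_1p,\Psi\rangle=-\langle p,\partial_1\Psi\rangle$ both pass to the limit. We may therefore assume that $\kappa$ and $\Psi$ are smooth, provided that our constants involve only the stated bounds. Normalize so that $|\Psi|_{r-1+\eta}=1$, and put $\Phi=\Psi(Z(t))S(t)$.

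*Step 1: the two sides of the event.* By (A2), $B$ is the first coordinate of $\int a^{-1}dZ$. Its drift is the smooth function $\nu=(a^{-1}\mu)_1$. Its quadratic covariation with $Z_l$ on $[0,s]$ is $s$ if $l=1$ and zero otherwise. For $s\ge t$,

$$
E[\Phi\{B(s)-B(t)\}]=\int_t^sF_+(u)\,du,\qquad F_+(u)=E[\Phi\,\nu(u,Z(u))].
$$

Itô's formula gives $F_+^{(j)}(u)=E[\Phi\,\{(\partial_u+\mathcal L)^j\nu\}(u,Z(u))]$, which is bounded for every $j$.

For $s\le t$, the process $S(s)v(s,Z(s))$ is a martingale in the filtration of $(Z(0),W)$, with terminal value $\Phi$. Its covariation with $B$ has derivative $S(s)\,\partial_1v(s,Z(s))$. Therefore

$$
E[\Phi\{B(t)-B(s)\}]=\int_s^tF_-(u)\,du,\qquad F_-(u)=\langle p(u),(\partial_1+\nu)v(u)\rangle .
$$

Integration by parts in (9) now yields

$$
E[\Phi R(t,\delta)]=\int_0^1L(u)\{F_+(t+\delta u)-F_-(t-\delta u)\}\,du. \tag{15}
$$

At $t$ the drift cancels:

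$$
F_+(t)-F_-(t)=-\langle p(t),\partial_1\Psi\rangle=\langle\partial_1p(t),\Psi\rangle .
$$

By Taylor's formula and the moment conditions on $L$, it remains to prove that $F_-^{(r)}$ is $\eta/2$-Hölder on $[0,t]$ with constant $C$.

*Step 2: commutators.* Let $A_0=\partial_1+\nu$ and

$$
A_{j+1}=\dot A_j+[\mathcal L,A_j]-[\kappa,A_j],
$$

where the dot differentiates the coefficients in time and the brackets are commutators. By (14), $F_-^{(j)}=\langle p,A_jv\rangle$. Call an operator a *term* if it has the form

$$
c\,\Big\{\prod_{l\ge1}\partial_s^{i_l}\partial^{\beta_l}f_l\Big\}\,\partial^{\beta_0},\qquad f_l\in\{\kappa,\partial_1\kappa\}, \tag{16}
$$

where the product is finite and $c$ is a smooth function built from $\mu$ and $\sigma$. Its *weight* is $|\beta_0|+\sum_{l\ge1}(2i_l+|\beta_l|)$. The derivative inside the symbol $f_l=\partial_1\kappa$ is not counted.

We claim that, for $j\ge1$, $A_j$ is the sum of an operator $P_j$ and finitely many terms of weight at most $2j-2$. Here $P_j$ has order at most $j+1$ and smooth coefficients built from $\mu$ and $\sigma$.

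The claim holds for $j=1$, because $-[\kappa,A_0]=\partial_1\kappa$. Suppose that it holds for $j$. The operator $P_{j+1}=\dot P_j+[\mathcal L,P_j]$ has order at most $j+2$, since the leading parts cancel in a commutator. The operator $[\kappa,P_j]$ is a sum of terms of weight at most $j+1\le2j$. Differentiating a term in time, or composing it with $\mathcal L$ on either side, raises its weight by at most two. Composing it with $\kappa$ does not raise its weight. This proves the claim.

*Step 3: sharing the derivatives.* Take $j=r$. In $\langle p,P_rv\rangle$, integrate by parts until $v$ carries at most one derivative. Then $p$ carries at most $r$. Since $1\le r-1$ and $1/w$ is integrable, Lemma 1 shows that the result is $\eta/2$-Hölder in time.

Next apply a term (16) of weight at most $2(r-1)$ to $v$, and pair it with $p$. Put $m=r-1-\sum_li_l\ge0$. The factors $p$, $v$ and $\partial_s^{i_l}f_l$ carry at most $2m$ spatial derivatives in total, so at most one of them carries more than $m$. If one does, integrate by parts until it carries exactly $m$. The others then carry at most $m$ in total.

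In each resulting integral, every one of $p$, $v$ and the $f_l$ is differentiated at most $r-1$ times, time derivatives included. By Lemma 1 and (A3), each factor is bounded and $\eta/2$-Hölder in time, and the bounds for $p$ contain the integrable factor $1/w$. The integral is therefore $\eta/2$-Hölder with constant $C$. □

We shall use two moment bounds, valid for $q\ge2$:

$$
E\Big|\int_0^TH\,dN\Big|^q\le C_q\,E\int_0^T|H|^q\,dt,\qquad
\Big\|\int_0^T|f(Z_1(t))|\,dt\Big\|_q\le C_q\int|f|. \tag{17}
$$

Here $H$ is predictable and $f$ is continuous and integrable. The first is the Burkholder–Rosenthal inequality for a counting process with bounded intensity. For the second, apply Itô's formula to $F(Z_1)$, where $F''=|f|$ and $|F'|\le\int|f|$, and use the lower bound on $a_{11}$.

**LEMMA 3.** *For each $n$, let $\zeta_1,\dots,\zeta_n$ be i.i.d. copies of a process $\zeta$ on $I$ whose Lipschitz constant has mean at most $Cn$. Suppose that, for some $\tau_n\ge1$, all $y\in I$ and all $q\ge4$,*

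$$
\|\zeta(y)\|_2\le C\tau_n,\qquad \|\zeta(y)\|_q\le C_qn^{1/4}\tau_n .
$$

*Then $\|n^{-1}\sum_i\zeta_i-E\zeta\|_I=\widetilde O_P(\tau_nn^{-1/2})$.*

**PROOF.** By Rosenthal's inequality, the $L^q$ norm of the centered average at a point is at most

$$
C_q\tau_n(n^{-1/2}+n^{-3/4+1/q})\le 2C_q\tau_nn^{-1/2}.
$$

Its maximum over a grid of mesh $n^{-2}$ is thus $O_P(n^{2/q}\tau_nn^{-1/2})$. The oscillation between grid points is $O_P(1/n)$, and $q$ is arbitrary. □

From now on we replace $Y$, $dN$ and $G$ by their products with the indicator of $[\delta,T]$, and we define all population quantities accordingly. This changes $o$ and $e$ by $O(\delta)$ in $C^r$. In each case covered by Theorems 1–3, it leaves the relevant contrast unchanged for large $n$.

**LEMMA 4.** *We have $\|\widehat\Gamma-\Gamma\|_I=\widetilde O_P(\rho_n)$.*

**PROOF.** Let $H_y(t)$ be the integrand in (10) for one individual, and put $\zeta(y)=\int H_y\,dN$. Because $Z$ is external, $H_y$ is predictable, although it involves future values of the marker. By (3),

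$$
E\zeta(y)=E\int_\delta^TG(t)S(t)\alpha(t,Z(t))H_y(t)\,dt.
$$

Apply Lemma 2 with window $\delta_\ell$ and $\Psi(z)=\chi_\ell(y-z_1)\alpha(t,z)$, for which $|\Psi|_{r-1+\eta}\le C2^{\ell(r-1+\eta)}$. Summing over $\ell$ gives

$$
\Big|E\zeta(y)-\int\chi(2^{\ell_n}(y-u))J(u)\,du\Big|
\le C\rho_n\sum_{\ell\ge0}2^{\ell\{r-1+\eta-\vartheta(r+\eta/2)\}}.
$$

The expression in braces equals $-(1-\eta)(r+1)/(2r+1)$, so the series converges. The integral on the left differs from $\Gamma(y)$ by at most $C2^{-\ell_n}\le Cn^{-1/2}$. The bias is therefore $O(\rho_n)$, uniformly in $y$.

The Burkholder–Davis–Gundy inequality gives $\|R(t,\delta_\ell)\|_q\le C_q\delta_\ell^{-1/2}$. The $\chi_\ell$ are nonnegative with sum at most one, so

$$
H_y(t)^2\le\sum_\ell\chi_\ell(y-Z_1(t))R(t,\delta_\ell)^2 .
$$

The $\ell$th summand is nonzero with probability at most $C2^{-\ell}$. For fixed $\vartheta'\in(\vartheta,1)$, Hölder's inequality yields

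$$
EH_y(t)^2\le C\sum_\ell2^{-\vartheta'\ell}\delta_\ell^{-1}\le C/\delta.
$$

Moreover, $\|H_y(t)\|_q\le C_q\sum_{\ell\le\ell_n}\delta_\ell^{-1/2}\le C_qn^{1/4}\delta^{-1/2}$. The Lipschitz constant of $\zeta$ has mean at most $C2^{\ell_n}n^{1/4}\delta^{-1/2}\le Cn$. By (17), Lemma 3 applies with $\tau_n=\delta^{-1/2}$, and $\tau_nn^{-1/2}=\rho_n$. □

**LEMMA 5.** *We have $\|\widehat D^M-D^M\|_I+\|\widehat D^A-D^A\|_I=\widetilde O_P(\rho_n)$.*

**PROOF.** The pilots $\check o$ and $\check e$ have bias $O(b_0^2)=O(n^{-1/2})$, and their derivatives have bounded means. Let $\varphi$ be a bounded nonrandom function. By (17), Lemma 3 applies to $\check o$, $\check o'$, $\check e$, $\check e'$ and $\int_{y_0}^{\,\cdot}\varphi\check o$, with $\tau_n$ equal to $b_0^{-1/2}$, $b_0^{-3/2}$, $1$, $b_0^{-1}$ and $1$, respectively. Hence

$$
\begin{gathered}
\|\check o-o\|_I=\widetilde O_P(n^{-3/8}),\qquad \|\check o'\|_I+\|\check e'\|_I=O_P(1),\\
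\|\check e-e\|_I+\Big\|\int_{y_0}^{\,\cdot}\varphi\,(\check o-o)\Big\|_I=\widetilde O_P(n^{-1/2}).
\end{gathered} \tag{18}
$$

In particular, $\check o$ and $\check e$ are bounded away from zero on $I$ with probability tending to one. With all integrals taken over $[y_0,y]$,

$$
(\widehat K^M-K^M)(y)=\int\frac{(\widehat\Gamma-\Gamma)'}{\check o}-\int\frac{J(\check o-o)}{o^2}+\int\frac{J(\check o-o)^2}{o^2\check o}.
$$

After integration by parts, the first term is $\widetilde O_P(\rho_n)$ by Lemma 4 and (18). The second is $\widetilde O_P(n^{-1/2})$ and the third is $\widetilde O_P(n^{-3/4})$. All three bounds are uniform in $y$. Similarly,

$$
(\widehat K^A-K^A)(y)=\int\frac{(\widehat\Gamma-\Gamma)'}{\check e}+\int J\Big(\frac1{\check e}-\frac1e\Big)+\int(\check o-o)\Big(\frac1e\Big)'+\int\check o\,\Big(\frac1{\check e}-\frac1e\Big)'.
$$

Integrating the first and last terms by parts shows that this too is uniformly $\widetilde O_P(\rho_n)$.

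In the estimated versions of the $Q$-integrals in (7) and (8), we may now replace $\widehat K^M$, $\widehat K^A$ and $\check e$ by their targets, at a cost of $\widetilde O_P(\rho_n)$. The remaining errors have the form $\int_I\varphi(\check o-o)$ with $\varphi$ bounded and nonrandom, and (18) applies. □

### Proofs of the theorems

**PROOF OF THEOREM 1.** By (17) and Lemma 3,

$$
\|\widehat o-k_b*o\|_I=\widetilde O_P((nb)^{-1/2}),\qquad \|\widehat e-k_b*e\|_I=\widetilde O_P(n^{-1/2}).
$$

Together with Lemma 5, this gives, uniformly on any compact interval $I'$ in the interior of $I$,

$$
\widehat\alpha^M=\frac{\widehat o}{k_b*D^M}+\widetilde O_P(\rho_n),\qquad
\widehat\alpha^A=\frac{\widehat o-k_b*D^A}{k_b*e}+\widetilde O_P(\rho_n). \tag{19}
$$

The means of the leading terms are $k_b*(\alpha^MD^M)/(k_b*D^M)$ and $k_b*(\alpha^Ae)/(k_b*e)$. Taylor's formula gives the stated biases. The removal of $[0,\delta]$ does not affect their limits, since it changes $D^M$ and $e$ by $O(\delta)$ in $C^r(I)$.

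The statistic $\widehat o(y)$ is an average of i.i.d. copies of $\zeta=\int k_b(y-Z_1(t))\,dN(t)$. The martingale part of $\zeta$ has variance $(k_b^2*o)(y)$, and by (17) its compensator has bounded second moment. Thus $b\operatorname{var}\zeta\to o(y)\int k^2$. Also $E\zeta^4\le Cb^{-3}$, so Lyapunov's condition holds because $nb\to\infty$. Hence

$$
(nb)^{1/2}(\widehat o-k_b*o)(y)\Rightarrow N\Big[0,\ o(y)\int k^2\Big],
$$

and (12) and (13) follow from (19). □

**PROOF OF THEOREM 2.** The function $U=\int\alpha\,dQ(z_1)$ is bounded. By (17) and Lemma 3 with $\tau_n=1$,

$$
\frac1n\sum_i\int_\delta^Tk_b(y-Z_{1i}(t))U_i(t)Y_i(t)\,dt=(k_b*\overline{Up})(y)+\widetilde O_P(n^{-1/2})
$$

uniformly in $y$. Now $\overline{Up}=D^M$ under (4), and $\overline{Up}=D^A$ under (5). So (19) proves the theorem for the oracle estimators computed on $[\delta,T]$.

It remains to restore the period $[0,\delta]$. Write $\widetilde h^o(y)-h(y)$ as a ratio with numerator

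$$
\frac1n\sum_i\int_0^Tk_b(y-Z_{1i}(t))\{dN_i(t)-h(y)U_i(t)Y_i(t)\,dt\}.
$$

The part of the numerator from $[\delta,T]$ is uniformly $\widetilde O_P(b^r)$ on $I'$. The part from $[0,\delta]$ has mean $O(\delta b^r)$, by Lemma 1 and Taylor's formula. Its fluctuation is $\widetilde O_P(\delta^{1/2}b^r)$, by Lemma 3 with $\tau_n=(\delta/b)^{1/2}$. The period $[0,\delta]$ contributes $\widetilde O_P(\delta)$ to the denominator, which is bounded away from zero with probability tending to one.

The ratio therefore changes by $\widetilde O_P(\delta^{1/2}b^r)$. Since $b\le\delta$ for large $n$, we have $\delta^{1/2}b^r\le\rho_n$. The same argument applies to $\widetilde g^{\,ls}$, with $g(y)+U_i(t)$ in place of $h(y)U_i(t)$. □

**PROOF OF THEOREM 3.** (a) The models in $\mathcal P(s)$ satisfy (A1)–(A4) with common bounds, so (19) holds uniformly over the class. Its leading term has bias $O(b^r)$ and variance $O(1/(nb))$, again uniformly.

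(b) Let $f$ be the density of the sum of a standard normal variable and an independent uniform variable on $[0,2\pi]$. Such a sum is uniform modulo $2\pi$. Let the coordinates of $Z$ be independent Brownian motions with initial density $f$, and take no frailty and $G=1$. Choose a smooth function $h_*$ with values in $[1/2,2]$ such that

$$
h_*(y)=\int h_*\,dQ=1<\int h_*^2\,dQ .
$$

For a large integer $\omega$, put $\varepsilon=\omega^{-s}$ and $\Delta=\varepsilon^2\omega^{-2}$. Consider the hazards

$$
\alpha_1(z)=h_*(z_1)(1+\varepsilon\cos\omega z_2),\qquad \alpha_2(z)=h_*(z_1)-\Delta h_*(z_1)^2.
$$

Both models lie in $\mathcal P(s)$, with bounds that do not depend on $\omega$. Their normalized components at $y$ are $1$ and $(1-\Delta)/(1-\Delta\int h_*^2\,dQ)$. These differ by at least $\Delta(\int h_*^2\,dQ-1)$.

Condition on the path of $Z_1$ and write $\lambda(t)=h_*(Z_1(t))$. In the second model the failure time has conditional hazard $\lambda_2=\lambda(1-\Delta\lambda)$. In the first it has conditional hazard $\lambda_1=\lambda(1+\varepsilon c_1)$, where

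$$
c_j(t)=\frac{E[\cos(j\omega Z_2(t))S(t)\mid Z_1]}{E[S(t)\mid Z_1]}.
$$

We have $c_0=1$ and $|c_j|\le1$. For $j\ge1$, Itô's formula gives

$$
c_j'=-\tfrac12j^2\omega^2c_j-\varepsilon\lambda\{\tfrac12(c_{j-1}+c_{j+1})-c_1c_j\},\qquad c_j(0)=0.
$$

It follows that $|c_1|+|c_2|\le C\varepsilon\omega^{-2}$. Inserting this bound in the equation for $c_1$ gives

$$
c_1(t)=-\frac\varepsilon2\int_0^t\exp\{-\omega^2(t-u)/2\}\,\lambda(u)\,du+O(\varepsilon^2\omega^{-4}).
$$

Since $\|\lambda(t)-\lambda(u)\|_2\le C|t-u|^{1/2}$, we obtain

$$
\|\lambda_1(t)-\lambda_2(t)\|_2\le C\Delta\{\omega^{-1}+\exp(-\omega^2t/2)\}.
$$

The law of $Z_1$ is the same in both models, and both conditional hazards are bounded away from zero. The Kullback–Leibler divergence for one individual is therefore

$$
E\int_0^TY\Big\{\lambda_1\log\frac{\lambda_1}{\lambda_2}-\lambda_1+\lambda_2\Big\}dt
\le C\int_0^T\|\lambda_1-\lambda_2\|_2^2\,dt\le C'\omega^{-4s-6}.
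$$

Take $\omega=\lceil(8C'n)^{1/(4s+6)}\rceil$. By Pinsker's inequality, the two laws of the sample are within $1/4$ in total variation. Under one of them, any estimator errs by at least half the separation with probability at least $3/8$. Finally, $\Delta=\omega^{-2s-2}$ is of exact order $n^{-(s+1)/(2s+3)}$. □

**PROOF OF THEOREM 4.** We use an intertwining in the sense of Rogers and Pitman (1981); see Pal and Shkolnikov (2013) for such constructions with diffusions. Put

$$
\Lambda(z)=1+\tfrac12\cos z_1\cos z_2,\qquad \alpha_A=2+\tfrac14\cos z_1,\qquad \alpha_B=2+\cos z_2 .
$$

For $\varphi$ that is $2\pi$-periodic in $z_2$, define $\Pi\varphi(z_1)=(2\pi)^{-1}\int_0^{2\pi}\Lambda\varphi\,dz_2$. Then $\Pi1=1$ and $\Pi\alpha_B=\alpha_A$. Hence

$$
\mu_2(z)=\frac1{\Lambda(z)}\int_0^{z_2}\{(\alpha_A-\alpha_B)\Lambda\}(z_1,u)\,du
$$

is smooth and periodic.

All three models have $a_{11}=a_{22}=1$, no frailty, and initial density $f(z_1)f(z_2)\Lambda(z)$, with $f$ as in the preceding proof. Under $P_A$, $Z$ is a Brownian motion and the hazard is $\alpha_A$. Under $P_B$ and $P_C$, the hazard is $\alpha_B$, the drift of $Z_2$ is $\mu_2$, and

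$$
P_B:\quad \mu_1=\frac{\partial_1\Lambda}{\Lambda},\quad a_{12}=0;
\qquad\qquad
P_C:\quad \mu_1=0,\quad a_{12}=\frac{\sin z_1\sin z_2}{2\Lambda}.
$$

Since $|a_{12}|\le1/2$, assumption (A1) holds. Assumptions (A3) and (A4) are immediate. In both $P_B$ and $P_C$,

$$
\mu_1\Lambda-\partial_2(a_{12}\Lambda)=\partial_1\Lambda,\qquad
\partial_2(\mu_2\Lambda)=(\alpha_A-\alpha_B)\Lambda,\qquad
\partial_2^2\Lambda=\partial_1^2\Lambda .
$$

For smooth $\varphi$, periodic in $z_2$, integration by parts in $z_2$ therefore gives

$$
\begin{aligned}
\Pi(\mathcal L-\alpha_B)\varphi
&=\frac1{2\pi}\int_0^{2\pi}\Big\{\tfrac12\Lambda\,\partial_1^2\varphi+\partial_1\Lambda\,\partial_1\varphi+\big(\tfrac12\partial_1^2\Lambda-\alpha_A\Lambda\big)\varphi\Big\}dz_2\\
&=\big(\tfrac12\partial_1^2-\alpha_A\big)\Pi\varphi .
\end{aligned}
$$

Let $\mathcal T_t$ be the semigroup of $Z$ killed at failure under $P_B$ or $P_C$. Let $\mathcal T_t^A$ be that of $Z_1$ killed at failure under $P_A$. By uniqueness for the backward equation, $\Pi\mathcal T_t=\mathcal T_t^A\Pi$. Moreover, $\Pi$ commutes with multiplication by functions of $z_1$, and $E\varphi(Z(0))=\int f\,\Pi\varphi\,dz_1$.

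Write $T^*$ for the failure time. By the Markov property, the expectation

$$
E\Big[1(T^*>t_m)\prod_{j=1}^m\varphi_j(Z_1(t_j))\Big]
$$

is then the same in all three models, for all $t_1<\dots<t_m\le T$ and all smooth $\varphi_j$. These expectations determine the joint law of $T^*\wedge T$ and the path of $Z_1$ up to that time. This proves (a).

Under both $P_A$ and $P_C$, $Z_1$ is a Brownian motion in the filtration generated by the past of $(Z,N)$, and $T^*\wedge T$ is a stopping time. The later increments of $Z_1$ thus form an independent Brownian motion in both models. This proves (b). □

## REFERENCES

ABBRING, J. H. and VAN DEN BERG, G. J. (2003). The nonparametric identification of treatment effects in duration models. *Econometrica* **71** 1491–1517.

ALTONJI, J. G. and MATZKIN, R. L. (2005). Cross section and panel data estimators for nonseparable models with endogenous regressors. *Econometrica* **73** 1053–1102.

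APLEY, D. W. and ZHU, J. (2020). Visualizing the effects of predictor variables in black box supervised learning models. *J. R. Stat. Soc. Ser. B* **82** 1059–1086.

BISCHOFBERGER, S. M., HIABU, M., MAMMEN, E. and NIELSEN, J. P. (2023). Smooth backfitting for additive hazard rates. arXiv:2302.09510.

FARRINGTON, C. P. (1995). Relative incidence estimation from case series for vaccine safety evaluation. *Biometrics* **51** 228–235.

FLANDERS, W. D. et al. (2011). A method for detection of residual confounding in time-series and other observational studies. *Epidemiology* **22** 59–67.

GAIL, M. H., WIEAND, S. and PIANTADOSI, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* **71** 431–444.

HAUSSMANN, U. G. and PARDOUX, E. (1986). Time reversal of diffusions. *Ann. Probab.* **14** 1188–1205.

HIABU, M., MAMMEN, E., MARTÍNEZ-MIRANDA, M. D. and NIELSEN, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components. *J. Amer. Statist. Assoc.* **116** 1983–1993.

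KUNITA, H. (1990). *Stochastic Flows and Stochastic Differential Equations.* Cambridge Univ. Press.

LADYŽENSKAJA, O. A., SOLONNIKOV, V. A. and URAL'CEVA, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* Amer. Math. Soc., Providence, RI.

LI, K., LINDERMAN, G. C., SHI, X. and TCHETGEN TCHETGEN, E. J. (2024). Regression-based proximal causal inference for right-censored time-to-event data. arXiv:2409.08924.

LINTON, O. B., NIELSEN, J. P. and VAN DE GEER, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. *Ann. Statist.* **31** 464–492.

LUMLEY, T. and LEVY, D. (2000). Bias in the case-crossover design: Implications for studies of air pollution. *Environmetrics* **11** 689–704.

MACLURE, M. (1991). The case-crossover design: A method for studying transient effects on the risk of acute events. *Amer. J. Epidemiol.* **133** 144–153.

NAVIDI, W. (1998). Bidirectional case-crossover designs for exposures with time trends. *Biometrics* **54** 596–605.

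NELSON, E. (1967). *Dynamical Theories of Brownian Motion.* Princeton Univ. Press.

NIELSEN, J. P. and LINTON, O. B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Ann. Statist.* **23** 1735–1748.

PAL, S. and SHKOLNIKOV, M. (2013). Intertwining diffusions and wave equations. arXiv:1306.0857.

PENNIG, L., MOGENSEN, S. W. and KILBERTUS, N. (2026). Instrumental variables in continuous-time stochastic processes. arXiv:2611.07674.

ROGERS, L. C. G. and PITMAN, J. W. (1981). Markov functions. *Ann. Probab.* **9** 573–582.

STOLTENBERG, E. A., MYKLAND, P. A. and ZHANG, L. (2022). A CLT for second difference estimators with an application to volatility and intensity. *Ann. Statist.* **50** 2072–2095.

TCHETGEN TCHETGEN, E. J., WALTER, S., VANSTEELANDT, S., MARTINUSSEN, T. and GLYMOUR, M. (2015). Instrumental variable estimation in a survival context. *Epidemiology* **26** 402–410.

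VICENTE, A. L. G. and SALEHKALEYBAR, S. (2026). Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables. arXiv:2610.31310.
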